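\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The rank of nuclear norm minimizers]{The rank of nuclear norm minimizers and low-rank matrix recovery in Schatten quasi-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ch\'avez-Dom\'{\i}nguez and Kutzarova showed that nuclear norm minimization attains the Gelfand widths of the Schatten $p$-balls, $p<1$, in $S_q$ when $1\le q\le2$. For $q<1$ they used a nonconvex program. We show that their use of the nuclear norm cannot be extended to $q<1$ with Gaussian measurements, but can be extended after a reweighting. For $m$ Gaussian measurements of $N\times N$ matrices, with $CN\le m\le N^2/C$, nuclear norm minimization has, with high probability, solutions of rank of order $\sqrt m$, and it misses the widths by a factor of exact order $(N/\sqrt m)^{1/q-1}$. Multiplying the variances in up to $c\sqrt m$ rows by a factor $\omega\in[1,2]$ does not change this. For any fixed $\omega>2$ and a suitable number of rows, of order $m/N$, all solutions have rank $O(m/N)$ and the widths are attained, with all constants now depending on $\omega$.
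\end{abstract}

\maketitle

\section{Introduction}

Suppose that a real $N\times N$ matrix $X$ is known only through $m$ linear measurements $y=\A X$. If $X$ is believed to be close to a matrix of low rank, the usual estimate for it is a solution $\Delta_1(y)$ of the convex program
\begin{equation}\label{P1}\tag{$P_1$}
\min\n{Z}_{S_1}\qquad\text{subject to }\A Z=y.
\end{equation}
The nuclear norm is used here as a substitute for the rank. We ask how large the rank of its minimizers can really be, and what this means for the error of the reconstruction.

The benchmark for that error comes from Banach space geometry. Following the work of Foucart, Pajor, Rauhut and Ullrich \cite{FPRU} on vectors, Ch\'avez-Dom\'{\i}nguez and Kutzarova \cite{CK} proved that the Gelfand widths of the Schatten balls satisfy
\begin{equation}\label{widths}
d^m(B^N_{S_p},S_q^N)\asymp_{p,q}\min\Big\{1,\frac Nm\Big\}^{1/p-1/q}
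\end{equation}
for $0<p\le1$, $p<q\le2$ and $1\le m<N^2$, and that this is the order of the smallest worst-case error of any recovery method. Most of the other pairs of exponents have been treated since then \cite{HPV,PS,Prochno}. The method that attains \eqref{widths} in \cite[Thm.~5.3]{CK} consists of Gaussian measurements followed by minimization of the $S_{\min\{1,q\}}$-quasi-norm. As is pointed out there, this makes $\Delta_1$ optimal even for the nonconvex balls, provided that $q\ge1$. Whether the proviso is needed is left open. The same question can be asked about the stability estimate in $S_p$ of \cite[Thm.~4.1]{CK}, which for $p<1$ is proved for a nonconvex program.

The answer depends on the number
\[
r(\A):=\text{the largest rank of a solution of \eqref{P1}, over all }y.
\]
For a surjective $\A$, counting dimensions gives $r(\A)\ge m/(2N)$. In the dual language of multiple singular values, bounds of this order are due to Friedland and Loewy \cite{FL} for symmetric matrices and to Hinrichs, Prochno and Vyb\'{\i}ral \cite[Lemma~2.3]{HPV} in general. In the other direction, the argument of Barvinok \cite{Barvinok} and Pataki \cite{Pataki} shows that a unique solution has rank at most $\sqrt{2m}$. These bounds are far apart: for $m\asymp N$ they are of orders $1$ and $\sqrt N$. McRae \cite{McRae} proved that, under the restricted isometry property, the penalized version of \eqref{P1} has a low-rank solution if the data come from a low-rank matrix and the penalty dominates the noise. Amelunxen and B\"urgisser \cite{AB} gave a formula for the distribution of the rank of the solution of a single Gaussian semidefinite program, and Breiding, Kozhasov and Lerario \cite{BKL} studied singular points of random three-dimensional spectrahedra. As far as we know, the order of $r(\A)$, where $y$ may depend on $\A$, has not been determined for Gaussian maps.

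In this paper we show that both extremes occur. We take a Gaussian map and multiply by $\omega\ge1$ the variances in the first $h$ rows of every measurement matrix. For $N\le m<N^2$ we prove that, with high probability,
\begin{align*}
r(\A)&\asymp\sqrt m&&\text{if }\omega\le2\text{ and }h\le c\sqrt m,\\
r(\A)&<2h&&\text{if }\omega>2\text{ and }C_\omega m/N\le h\le N/C_\omega.
\end{align*}
The first case includes the maps used in \cite{CK}. In that case, for $CN\le m\le N^2/C$ and $0<p<q<1$, the worst-case error of $\Delta_1$ exceeds \eqref{widths} by a factor of order $(N/\sqrt m)^{1/q-1}$. The second case provides a single map for which $\Delta_1$ attains \eqref{widths} for all $0<p<1$ and $p<q\le2$.

The value $2$ is the threshold of Baik, Ben Arous and P\'ech\'e \cite{BBP} (see \cite{BS} for real matrices), above which a square spiked Gaussian matrix has outlying singular values. The second case uses a version of their phenomenon that is uniform over a subspace. Most of our work goes into the first case, where about $\sqrt m$ singular values have to be made exactly equal using only $m$ parameters.

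The paper is organized as follows. Section~\ref{sec-prelim} fixes the notation and collects the facts on Gaussian matrices that we need. Section~\ref{sec-rank} states the theorem on $r(\A)$ and proves its upper bounds. The lower bound is proved in Section~\ref{sec-mult}. In Section~\ref{sec-error} we calculate the error of nuclear norm minimization and compare it with the Gelfand widths.

\section{Notation and preliminaries}\label{sec-prelim}

We write $M_N$ for the real $N\times N$ matrices and $\Sym_R$ for the symmetric $R\times R$ matrices, both with the trace inner product, and we put $\sym Z=(Z+Z^T)/2$. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\dotsb$. Their $\ell_p$- and weak $\ell_p$-quasi-norms are $\n X_{S_p}$ and $\n X_{S_{p,\infty}}$, with unit balls $B^N_{S_p}$ and $B^N_{S_{p,\infty}}$. The operator norm is $\n X$ and the Euclidean norm of a vector is $|x|$. Let $\rho_s(X)_{S_p}$ be the $S_p$-distance from $X$ to the matrices of rank at most $s$. Recall that
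\begin{equation}\label{stechkin}
\rho_{2s}(X)_{S_q}\le s^{1/q-1/p}\rho_s(X)_{S_p},\qquad
\rho_s(X)_{S_q}\le C_{p,q}s^{1/q-1/p}\n X_{S_{p,\infty}},
\end{equation}
for $p\le q$ and for $p<q$, respectively. The eigenvalues of
\[
\widehat X:=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}
\]
are the numbers $\pm\sigma_j(X)$. The letters $c,C$ denote positive constants that may change from line to line. These, and the constants implicit in $\asymp$, are universal unless a subscript says otherwise.

\subsection{The measurement maps}
A matrix is \emph{standard Gaussian} if its entries are independent $N(0,1)$ variables. Let $G_1,\dots,G_m\in M_N$ be independent standard Gaussian matrices, and write $G(a)=\sum_la_lG_l$. For $\omega\ge1$ and an integer $0\le h\le N$, define
\begin{equation}\label{map}
D=\diag(\sqrt\omega\,I_h,I_{N-h}),\qquad
\A_0X=\frac1{\sqrt m}\big(\pair{G_l}{X}\big)_{l=1}^m,\qquad \A X=\A_0(DX).
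\end{equation}
The orthogonal complement of $\ker\A$ is
\[
F=\{DG(a):a\in\R^m\}.
\]

\subsection{Gaussian matrices}
The following facts are classical; see \cite{LT,Vershynin}.
\begin{enumerate}
\item[(G1)] A $b$-Lipschitz function $f$ of a standard Gaussian vector has variance at most $b^2$, and $\mathbb P(f>\E f+bt)\le e^{-t^2/2}$. For $k\le n$, all singular values of an $n\times k$ standard Gaussian matrix are within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$. Its expected norm is at most $\sqrt n+\sqrt k$.
\item[(G2)] (Gordon \cite{Gordon}.) If $\nu$ is a norm on $M_N$ and $\nu\le b\n\cdot_{S_2}$, then with probability at least $1-2e^{-m/2}$,
\[
\sup_{|a|=1}\big|\nu(G(a))-\E\nu(G_1)\big|\le2b\sqrt m.
\]
\item[(G3)] If $\Gamma$ is an $n\times k$ standard Gaussian matrix and $A\in\Sym_n$, then with probability at least $1-2e^{-k}$,
\[
\n{\Gamma^TA\Gamma-(\tr A)I_k}\le C\big(\sqrt k\,\n A_{S_2}+k\n A\big).
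\]
This is Bernstein's inequality, applied on a $1/4$-net of the sphere of $\R^k$.
\end{enumerate}

\subsection{The edge of the spectrum}
We need some estimates near the largest singular value. They can be read off from the zeros of an orthogonal polynomial, a comparison that goes back to Trotter \cite{Trotter}; see also \cite{DI}.

\begin{lemma}\label{lem-edge}
Let $0<\tau\le1/2$ with $\tau^6N\ge1$, and put $g=\tau^4\sqrt N$. With probability at least $1-CNe^{-cg^2}$, a standard Gaussian $X\in M_N$ has the following properties.
\begin{enumerate}[(a)]
\item $2\sqrt N-Cg\le\sigma_j(X)\le2\sqrt N+g$ for $1\le j\le\tau^6N$.
\item If $b\ge2$ and $\lambda=2\sqrt N+bg$, then
\[
\tr(\lambda I-\widehat X)^{-1}\ge(2-C_b\tau^2)\sqrt N,\qquad
\tr(\lambda I-\widehat X)^{-2}\le C\tau^{-2}.
\]
\item If $\omega\le2$ and $h\le\tau^6N$, then $\n{DX}\le2\sqrt N+Cg$.
\end{enumerate}
\end{lemma}

\begin{proof}
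We may assume that $g$ exceeds a large constant, since otherwise the statement is empty. By the bidiagonal model \cite{Silverstein}, the spectrum of $\widehat X$ is distributed as that of the symmetric tridiagonal matrix with zero diagonal and independent off-diagonal entries $\chi_{\lceil k/2\rceil}$, $1\le k<2N$. Let $J$ be the matrix of the same shape with entries $\sqrt{k/2}$. By (G1), with the stated probability all corresponding entries differ by at most $g/2$. The ordered eigenvalues of $\widehat X$ are then within $g$ of the eigenvalues $x_1\ge\dots\ge x_{2N}$ of $J$.

(a) Clearly $x_1\le2\sqrt N$. Let $\ell=\lceil\tau^{-2}\rceil$, so that $j(\ell+1)\le2\tau^4N$. Keep the last $j(\ell+1)$ indices and delete every $(\ell+1)$-th of them. The resulting principal submatrix of $J$ has $j$ diagonal blocks, each with largest eigenvalue at least
\[
2\sqrt{N(1-\tau^4)}\,\cos\frac{\pi}{\ell+1}\ge2\sqrt N-Cg.
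\]
By interlacing, this is a lower bound for $x_j$.

(b) The $x_j$ are the zeros of the Hermite polynomial that solves $f''-2xf'+4Nf=0$. For $x>2\sqrt N$ put $t(x)=\sum_j(x-x_j)^{-1}$ and $u(x)=\sum_j(x-x_j)^{-2}$. The differential equation becomes
\begin{equation}\label{riccati}
(x-t)^2=x^2-4N+u.
\end{equation}
The function $x-t$ never vanishes and is positive for large $x$, so $x-t\ge\sqrt{x^2-4N}$. Differentiating \eqref{riccati} and using $u'<0$ gives $(x-t)(1+u)\le x$. Hence $u\le x/\sqrt{x^2-4N}\le C\tau^{-2}$ for $x\ge2\sqrt N+g$. As $\tau^{-2}\le\tau^4N$, equation \eqref{riccati} now yields $t(\lambda+g)\ge(2-C_b\tau^2)\sqrt N$. The first trace in (b) is at least $t(\lambda+g)$, and the second is at most $u(\lambda-g)$.

(c) It suffices to treat $\omega=2$. For arbitrary $z,z'$ and unit $v,v'$ we have
\begin{multline*}
\big||z|v-|z'|v'\big|^2+|z-z'|^2-\n{zv^T-z'v'^T}_{S_2}^2\\
=(|z|-|z'|)^2+2\big(|z||z'|-\pair z{z'}\big)\big(1-\pair v{v'}\big)\ge0.
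\end{multline*}
The Sudakov--Fernique inequality therefore gives
\[
\E\n{DX}\le\E\sup_{|v|=1}\big(|Dv|\,|\xi|+\pair{\xi'}{Dv}\big),
\]
where $\xi,\xi'\in\R^N$ are independent and standard Gaussian. Let $\alpha$ and $\eta$ be the norms of the first $h$ coordinates of $v$ and of $\xi'$, and let $\varrho=\max\{|\xi|,|\xi'|,\sqrt N\}$. Since $\sqrt{1+\alpha^2}+\sqrt{1-\alpha^2}\le2-\alpha^4/4$, the expression in the supremum is at most
\[
2\varrho-\tfrac14\sqrt N\alpha^4+\sqrt2\,\alpha\eta\le2\varrho+C\eta^{4/3}N^{-1/6}.
\]
The expectation of the right side is at most $2\sqrt N+4+Ch^{2/3}N^{-1/6}\le2\sqrt N+Cg$. We conclude by (G1).
\end{proof}

\section{The rank of nuclear norm minimizers}\label{sec-rank}

Our main result is the following.

\begin{theorem}\label{thm-rank}
Let $N\le m<N^2$ and let $\A$ be given by \eqref{map}.
\begin{enumerate}[(a)]
\item If $1\le\omega\le2$ and $h\le c\sqrt m$, then with probability at least $1-Ce^{-cN^{1/3}}$,
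\[
c\sqrt m\le r(\A)\le\sqrt{2m}.
\]
\item For each $\omega>2$ there is $C_\omega$ such that, if $C_\omega m/N\le h\le N/C_\omega$, then $r(\A)<2h$ with probability at least $1-4e^{-m/2}$.
\end{enumerate}
\end{theorem}

We begin by passing to the dual problem. For $B\ne0$ let $\mu(B)$ be the multiplicity of its largest singular value. Choose $N\times\mu(B)$ matrices $U,V$ with orthonormal columns and $BV=\n BU$, and set
\[
T_B=\{USV^T:S\in\Sym_{\mu(B)}\},\qquad T_B^+=\{USV^T:S\succeq0\}.
\]
The next proposition is a standard argument from semidefinite programming (compare \cite{AHO,Pataki}). We include it because we need uniqueness for all $y$ at once.

\begin{proposition}\label{prop-dual}
Let $m<N^2$. The nonzero solutions of \eqref{P1}, as $y$ varies, are exactly the nonzero elements of the cones $T_B^+$ with $B\in F\setminus\{0\}$. In particular $r(\A)=\max_{B\in F\setminus\{0\}}\mu(B)$. Almost surely, \eqref{P1} has a unique solution for every $y$, and $r(\A)\le\sqrt{2m}$.
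\end{proposition}

\begin{proof}
By the Hahn--Banach theorem, $Z\ne0$ minimizes the nuclear norm on $Z+\ker\A$ if and only if $\pair BZ=\n Z_{S_1}$ for some $B\in F$ with $\n B=1$. The singular value decomposition of $Z$ shows that this equality means $Z\in T_B^+$. Any other solution for the same data satisfies the equality with the same $B$. Both remaining claims will follow if we show that, almost surely, $T_B\cap F^\perp=\{0\}$ for every nonzero $B\in F$, since this also forces $\dim T_B\le m$.

Fix $r$ and put $d=r(r+1)/2$. A matrix with $\n B=1$ and $\mu(B)=r$ consists of a partial isometry of rank $r$ and a strict contraction between the orthogonal complements. These matrices form a semialgebraic set of dimension
\[
2r(N-r)+r(r-1)/2+(N-r)^2=N^2-d.
\]
For each of them, the unit vectors $W\in T_B$ orthogonal to $B$ form a sphere of dimension $d-2$ (there are none if $r=1$). The $m$-dimensional subspaces that contain $B$ and are orthogonal to $W$ form a Grassmannian of dimension $(m-1)(N^2-m-1)$. The three dimensions add up to $m(N^2-m)-1$. Thus the exceptional subspaces form a null set in the Grassmannian of $m$-dimensional subspaces of $M_N$, on which the law of $F$ is absolutely continuous.
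\end{proof}

This proves the upper bound in part (a) of Theorem~\ref{thm-rank}. The lower bound will follow from Theorem~\ref{thm-mult}.

\begin{proof}[Proof of Theorem~\ref{thm-rank}(b)]
We choose first a small $\tau$ and then a large $C_\omega$, both depending only on $\omega$. Note that the hypothesis forces $N\ge h\ge C_\omega$. Let $g=\tau^4\sqrt N$ and $\lambda=2\sqrt N+3g$.

Let $X\in M_N$ be standard Gaussian, with first $h$ rows $X_1$ and remaining rows $X_2$, and let $A=(\lambda^2I-X_2^TX_2)^{-1}$. On the event of Lemma~\ref{lem-edge} we have $0\prec A\preceq(\tau^4N)^{-1}I$. Moreover, by interlacing,
\[
\tr A\ge\tr(\lambda^2I-X^TX)^{-1}-\frac h{\tau^4N}
=\frac{\tr(\lambda I-\widehat X)^{-1}}{2\lambda}-\frac h{\tau^4N}
\ge\frac12-C\tau^2-\frac h{\tau^4N}.
\]
These bounds on $A$ concern only $X_2$, so we may condition on $X_2$ and apply (G3). With probability greater than $1/2$,
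\[
X_1AX_1^T\succeq\Big(\frac12-C\tau^2-C\tau^{-4}\sqrt{h/N}\Big)I_h\succeq\frac1\omega I_h.
\]
The last step is where $\omega>2$ is used. It follows that $\omega|X_1v|^2\ge v^TA^{-1}v$ on a subspace of dimension $h$, which says that $\sigma_h(DX)\ge\lambda$.

Now consider the norm $\nu(X)=h^{-1}\sum_{j\le h}\sigma_j(X)\le h^{-1/2}\n X_{S_2}$. We have just seen that the median of $\nu(DX)$ is at least $\lambda$. By (G1), $\E\nu(DX)\ge\lambda-\sqrt{\omega/h}$ and $\E\nu(X)\le2\sqrt N$. Apply (G2) to $\nu$ and to $\nu(D\,\cdot)$. Since $D-I$ has rank $h$, with probability at least $1-4e^{-m/2}$ every unit vector $a$ satisfies
\begin{align*}
\sigma_1(DG(a))&\ge\nu(DG(a))\ge2\sqrt N+3g-3\sqrt{\omega m/h},\\
\sigma_{2h}(DG(a))&\le\sigma_h(G(a))\le\nu(G(a))\le2\sqrt N+2\sqrt{m/h}.
\end{align*}
As $m/h\le N/C_\omega$, the first bound exceeds the second when $C_\omega$ is large. Hence $\mu(B)<2h$ for all nonzero $B\in F$, and Proposition~\ref{prop-dual} applies.
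\end{proof}

\begin{remark}
A minimizer of $\n Z_{S_1}$ subject to $|\A Z-y|\le\theta$, or of $\n Z_{S_1}$ plus any function of $\A Z$, solves \eqref{P1} for its own measurements. The rank bound in (b) therefore holds for all these programs, whatever the data and the noise.
\end{remark}

\section{Largest singular values of high multiplicity in Gaussian subspaces}\label{sec-mult}

This section completes the proof of Theorem~\ref{thm-rank}. The idea is that, near a Gaussian matrix, the matrices with a multiple largest singular value contain the graph of a Lipschitz function. The graph has codimension at most $R^2$ and lies over a set of almost full Gaussian measure. We approach it inside $F$ by an iteration that examines most of the randomness along only $O(\log N)$ directions, which keeps us over that set.

\begin{theorem}\label{thm-mult}
There is $c_0>0$ with the following property. Let $N\le m<N^2$, $R=\lfloor c_0\sqrt m\rfloor$, $1\le\omega\le2$ and $h\le R$. With probability at least $1-Ce^{-cN^{1/3}}$, the space $F$ contains a nonzero matrix $B$ with $\mu(B)=R$.
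\end{theorem}

\begin{proof}
We may assume that $N$ is large. Put $\tau=(R/N)^{1/6}$ and $g=\tau^4\sqrt N$, and note that
\begin{equation}\label{scales}
\tau\le c_0^{1/6},\qquad\tau\sqrt R=g,\qquad R/g=\tau^2\sqrt N,\qquad g\ge(c_0/2)^{2/3}N^{1/6}.
\end{equation}
Call an event \emph{likely} if it has probability at least $1-Ce^{-cN^{1/3}}$. The constants in this bound, and the lower bound on $N$, may depend on $c_0$. No other constant below does, so we are free to take $c_0$ small in terms of them.

Let $\lambda=2\sqrt N+C_0g$, where $C_0\ge2$ is chosen so that Lemma~\ref{lem-edge}(c) gives $\n{DX}\le\lambda-g$. Define
\begin{equation}\label{pencil}
\cL(X)=\begin{pmatrix}\lambda D^{-2}&-X\\-X^T&\lambda I\end{pmatrix}
=\begin{pmatrix}D^{-1}&0\\0&I\end{pmatrix}\big(\lambda I-\widehat{DX}\big)\begin{pmatrix}D^{-1}&0\\0&I\end{pmatrix}.
\end{equation}
Thus $\cL(X)\succeq0$ if and only if $\n{DX}\le\lambda$, and $\dim\ker\cL(X)$ is the multiplicity of $\lambda$ as a singular value of $DX$.

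Let the columns of $U$ and $V$ be the first $R$ left and right singular vectors of $G_1$, and let $U_\perp,V_\perp$ contain the remaining ones. Put
\[
\Lambda=\sqrt{1-\tau^2}\,U^TG_1V,\qquad
w=\frac1{\sqrt2}\begin{pmatrix}U\\V\end{pmatrix},\qquad
\bar w=\frac1{\sqrt2}\begin{pmatrix}U\\-V\end{pmatrix}.
\]
For $S\in\Sym_R$ we have
\begin{equation}\label{shift}
\cL(X+USV^T)=\cL(X)-wSw^T+\bar wS\bar w^T.
\end{equation}
Let $T=\{USV^T:S\in\Sym_R\}$, and let $\Pi$ be the orthogonal projection of $M_N$ onto $T^\perp$.

\medskip
\textbf{STEP 1:} The effect of noise of size $\tau$.

Let $H$ be an auxiliary standard Gaussian matrix independent of $G_1$. Then $X=\sqrt{1-\tau^2}\,G_1+\tau H$ is standard Gaussian as well. By (G1) and Lemma~\ref{lem-edge}, it is likely that
\begin{equation}\label{good1}
\begin{gathered}
\n{DX}\le\lambda-g,\qquad\n H\le3\sqrt N,\qquad\n{U^THV}\le3\sqrt R,\\
\n{\Lambda-(2-\tau^2)\sqrt N\,I}\le Cg.
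\end{gathered}
\end{equation}
We claim that, for a universal $C_1$, it is also likely that
\begin{equation}\label{good2}
\min\{e^T\cL(X)e:\ w^Te=x,\ \bar w^Te=0\}\le C_1g|x|^2\qquad\text{for all }x\in\R^R.
\end{equation}
To see this, let
\[
X_\perp=U_\perp^TXV_\perp,\qquad M=\lambda I-\widehat{X_\perp},\qquad
\Gamma=\begin{pmatrix}U_\perp^THV\\V_\perp^TH^TU\end{pmatrix}.
\]
The matrix $M$ is a compression of $\lambda I-\widehat X$ to a subspace of codimension $2R$. On the event of Lemma~\ref{lem-edge} we have $\lambda I-\widehat X\succeq gI$, and by interlacing the compression lowers the trace of the inverse by at most $2R/g$. So it is likely that
\[
M\succeq gI,\qquad\tr M^{-1}\ge(2-C\tau^2)\sqrt N,\qquad\tr M^{-2}\le C\tau^{-2}.
\]
The matrix $\Gamma$ is standard Gaussian and independent of $M$. By (G3) and \eqref{scales}, it is likely that
\begin{equation}\label{selfenergy}
\Gamma^TM^{-1}\Gamma\succeq(2-C\tau^2)\sqrt N\,I.
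\end{equation}
Given $x$, take $z=(z_1,z_2)=\tau M^{-1}\Gamma x$ and $e=2^{-1/2}(Ux+U_\perp z_1,\,Vx+V_\perp z_2)$. This vector satisfies the constraints in \eqref{good2}. Since $D^{-2}\preceq I$,
\begin{align*}
e^T\cL(X)e\le e^T(\lambda I-\widehat X)e
&=x^T(\lambda I-\Lambda-\tau U^THV)x-\tau z^T\Gamma x+\tfrac12z^TMz\\
&=x^T\Big(\lambda I-\Lambda-\tau U^THV-\frac{\tau^2}2\Gamma^TM^{-1}\Gamma\Big)x.
\end{align*}
Insert \eqref{good1} and \eqref{selfenergy}. The terms $2\sqrt N$ and $\tau^2\sqrt N$ cancel, and what remains is at most $C_1g|x|^2$. This proves the claim.

By Markov's inequality, for a likely set of $G_1$ the conditions \eqref{good1} and \eqref{good2} are likely with respect to $H$ alone. We fix such a $G_1$ from now on. The matrices $H$ satisfying these conditions form a compact set. Its image $K\subset T^\perp$ under $\Pi$ has standard Gaussian measure at least $1-Ce^{-cN^{1/3}}$.

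\medskip
\textbf{STEP 2:} A Lipschitz graph over $K$.

Let $H$ satisfy \eqref{good1} and \eqref{good2}. By \eqref{pencil}, for $S\succeq0$ the matrix $M_S=\cL(X)+\bar wS\bar w^T$ satisfies $M_S\succeq(g/2)I$. Put $\phi(S)=(w^TM_S^{-1}w)^{-1}$, so that
\begin{equation}\label{schur}
x^T\phi(S)x=\min\{e^TM_Se:w^Te=x\}.
\end{equation}
By \eqref{good2}, the continuous map $\phi$ sends $\{S:0\preceq S\preceq C_1gI\}$ into itself. Brouwer's theorem gives a fixed point $S$. Set
\[
X^*=X+USV^T,\qquad Y=M_S^{-1}wS.
\]
By \eqref{shift} and \eqref{schur}, $\cL(X^*)=M_S-wSw^T\succeq0$. Since $Y^TM_SY=S$, we also have
\begin{equation}\label{kernel}
w^TY=I_R,\qquad\cL(X^*)Y=0,\qquad\n Y^2\le2C_1.
\end{equation}
As $X^*-X$ has rank at most $R$, we conclude that
\begin{equation}\label{cluster}
\sigma_1(DX^*)=\dots=\sigma_R(DX^*)=\lambda,\qquad\sigma_{R+1}(DX^*)\le\lambda-g.
\end{equation}

Let $Y_1,Y_2$ be the upper and lower halves of $Y$. By \eqref{kernel}, $\lambda Y_2=(X^*)^TY_1$, and so $\sqrt2\,\bar w^TY=(U-X^*V/\lambda)^TY_1$. Now $X^*V=U(\Lambda+S)+\tau HV$ differs from $\lambda U$ by at most $C\tau\sqrt N$ in norm. For small $c_0$ this gives
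\begin{equation}\label{small}
\n{\bar w^TY}\le C\tau\le\tfrac12.
\end{equation}

Write
\begin{equation}\label{graph}
X^*=\sqrt{1-\tau^2}\,G_1+\tau\big(\Pi H+U\Theta V^T\big),\qquad\Theta=\sym(U^THV)+S/\tau.
\end{equation}
By \eqref{scales} and \eqref{good1}, $\n\Theta\le(3+C_1)\sqrt R$. Suppose that $\Theta'$ and $Y'$ are obtained in the same way from another matrix $H'$, and let $P=\Pi H-\Pi H'$. Multiply the difference of the two matrices $\cL(\cdot)$ by $Y^T$ on the left and $Y'$ on the right. By \eqref{kernel} the result is zero, and by \eqref{shift} this reads
\[
Y^T\widehat PY'+(\Theta-\Theta')-(\bar w^TY)^T(\Theta-\Theta')(\bar w^TY')=0.
\]
Together with \eqref{small} we get $\frac34\n{\Theta-\Theta'}_{S_2}\le2\sqrt2\,C_1\n P_{S_2}$.

Hence $\Theta$ depends only on $\Pi H$. For a universal $L\ge1$, it is an $L$-Lipschitz map from $K$ into the Euclidean ball of radius $LR$ in $\Sym_R$. Kirszbraun's theorem, followed by the projection onto this ball, extends $\Theta$ to $T^\perp$ with the same two properties.

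\medskip
\textbf{STEP 3:} Approaching the graph inside $F$.

Let $m'=\lfloor(m-1)/2\rfloor$, and take $c_0$ so small that $\sqrt{m'}\ge16LR$. For $a\in\R^{m'}$ decompose
\[
\sum_{l=1}^{m'}a_lG_{l+1}=U(A_1a)V^T+A_2a,\qquad A_1a\in\Sym_R,\quad A_2a\in T^\perp.
\]
In orthonormal bases, $A_1$ and $A_2$ are independent standard Gaussian matrices. In this step we write $|\cdot|$ for the $S_2$-norm. By (G1), it is likely that $A_1$ is onto and that its pseudoinverse has norm $\n{A_1^+}\le2/\sqrt{m'}$. Condition on such an $A_1$ and fix a unit vector $f\in\ker A_1$. For $|\theta|\le LR$ put
\[
\psi(\theta)=A_1^+\theta+\sqrt{1-|A_1^+\theta|^2}\,f.
\]
Then $|\psi(\theta)|=1$, $A_1\psi(\theta)=\theta$, and $\psi$ is $(4/\sqrt{m'})$-Lipschitz. With $\varepsilon=N^{-10}$ and $k=\lceil\log_2(1/\varepsilon)\rceil$, define
\[
\theta_0=0,\qquad a_j=\psi(\theta_{j-1}),\qquad\theta_j=\Theta(A_2a_j)\qquad(1\le j\le k).
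\]

We analyze this iteration by successive conditioning, in the manner of Bolthausen \cite{Bolthausen}. The Gram--Schmidt process gives orthonormal vectors $f_1,\dots,f_k$ such that $a_j$ lies in the span of $f_1,\dots,f_j$ and $f_j$ is determined by $A_2f_1,\dots,A_2f_{j-1}$. (If $a_j$ is already in the previous span, choose $f_j$ by any fixed rule.) Given these images, $A_2$ is still standard Gaussian on the orthogonal complement of $f_1,\dots,f_{j-1}$. Therefore $\Xi=[A_2f_1,\dots,A_2f_k]$ is a standard Gaussian matrix. Also $A_2a_j=\Xi\alpha_j$, where $\alpha_j\in\R^k$ is the unit vector of coordinates of $a_j$.

For fixed unit vectors $\alpha,\alpha'\in\R^k$ we use a symmetrization due to Schechtman \cite{Schechtman}. Since $\alpha+\alpha'$ and $\alpha-\alpha'$ are orthogonal, we can write $\Xi\alpha=\xi+t\zeta$ and $\Xi\alpha'=\xi-t\zeta$, where $t=|\alpha-\alpha'|/2$ and $\zeta$ is standard Gaussian and independent of $\xi$. Given $\xi$, the map $\zeta\mapsto\Theta(\xi+t\zeta)-\Theta(\xi-t\zeta)$ is odd and $2tL$-Lipschitz, and it has at most $R^2$ coordinates. By (G1), its norm has mean at most $2tLR$, and with probability at least $1-e^{-R^2/2}$,
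\begin{equation}\label{increments}
|\Theta(\Xi\alpha)-\Theta(\Xi\alpha')|\le2LR|\alpha-\alpha'|.
\end{equation}

Fix an $\varepsilon$-net $\mathcal N$ of the unit sphere of $\R^k$ with at most $e^{C\log^2N}$ points. By a union bound, it is likely that \eqref{increments} holds for all pairs in $\mathcal N$, that $\Xi\mathcal N\subset K$, and that $\n\Xi\le3N$. On this event \eqref{increments} holds for all unit vectors, with an additional term $10LN\varepsilon$. Consequently
\[
|\theta_{j+1}-\theta_j|\le2LR|a_{j+1}-a_j|+10LN\varepsilon\le\tfrac12|\theta_j-\theta_{j-1}|+10LN\varepsilon,
\]
and hence $|\theta_k-\theta_{k-1}|\le22LN\varepsilon$.

Let $\beta\in\mathcal N$ be nearest to $\alpha_k$. Since $A_1a_k=\theta_{k-1}$, the pair $(A_2a_k,A_1a_k)$ is within $28LN\varepsilon$ of $(\Xi\beta,\Theta(\Xi\beta))$. Let $X^*$ be the matrix \eqref{graph} that corresponds to $\Xi\beta\in K$, and let $B_*=DX^*$. Then $B_*$ has the singular values \eqref{cluster}, and
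\[
D\Big(\sqrt{1-\tau^2}\,G_1+\tau\sum_{l=1}^{m'}(a_k)_lG_{l+1}\Big)=B_*+E_0\in F,\qquad\n{E_0}_{S_2}\le N^{-8}.
\]
Both $B_*$ and $E_0$ depend only on $G_1,\dots,G_{m'+1}$.

\medskip
\textbf{STEP 4:} Removing the last error.

Condition on these matrices. Let $U_*,V_*$ contain the first $R$ singular vectors of $B_*$, and put $\pi(E)=\sym(U_*^TEV_*)$. For the next $m'$ indices $l$, the $\pi(DG_l)$ are independent centered Gaussian vectors in $\Sym_R$. Their covariance dominates the identity, because $\n{DU_*SV_*^T}_{S_2}\ge\n S_{S_2}$. By (G1), it is likely that $a\mapsto\sum a_l\pi(DG_l)$ has a right inverse of norm at most $2/\sqrt{m'}$, and that $a\mapsto\sum a_lDG_l$ has norm at most $CN$ into $S_2^N$. Composing them, we obtain a linear map $J:\Sym_R\to F$ with
\[
\pi(JS)=S,\qquad\n{JS}_{S_2}\le N\n S_{S_2}.
\]

For $\n S_{S_2}\le2N^{-8}$ let $E=E_0+JS$, so that $B_*+E\in F$ and $\n E_{S_2}\le3N^{-7}$. By \eqref{cluster}, the matrix $\lambda I-\widehat{B_*}$ vanishes on the span of the columns of $2^{-1/2}\binom{U_*}{V_*}$ and is at least $g$ on its orthogonal complement. With respect to this splitting,
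\[
\lambda I-\widehat{B_*}-\widehat E=\begin{pmatrix}-\pi(E_0)-S&Q^T\\Q&M'\end{pmatrix},\qquad M'\succeq I,\quad\n Q_{S_2}\le5N^{-7},
\]
where $Q$ and $M'$ depend continuously on $S$. The map $S\mapsto-\pi(E_0)-Q^T(M')^{-1}Q$ sends the ball of radius $2N^{-8}$ into itself, and so it has a fixed point. At that point the Schur complement of $M'$ vanishes. The displayed matrix is then positive semidefinite with a kernel of dimension $R$, which means that $\n{B_*+E}=\lambda$ and $\mu(B_*+E)=R$.
\end{proof}

\section{The error of nuclear norm minimization in $S_q$ for $0<q\le1$}\label{sec-error}

We now turn the bounds on the rank into error estimates. By Proposition~\ref{prop-dual} the map $\Delta_1$ is almost surely single-valued, so no choice among minimizers is involved.

\begin{theorem}\label{thm-error}
Let $\A$ be given by \eqref{map}.
\begin{enumerate}[(a)]
\item Let $1\le\omega\le2$, $h\le c\sqrt m$ and $CN\le m\le N^2/C$. With probability at least $1-Ce^{-cN^{1/3}}$, for all $0<p\le q\le1$,
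\[
\sup_{X\in B^N_{S_p}}\n{X-\Delta_1(\A X)}_{S_q}\asymp_{p,q}
\Big(\frac N{\sqrt m}\Big)^{1/q-1}\Big(\frac Nm\Big)^{1/p-1/q}.
\]
The lower bound holds already for a matrix $X$ of rank at most $17m/N$.
\item Let $\omega>2$ and $h=\lceil C_\omega m/N\rceil$, with $C_\omega$ as in Theorem~\ref{thm-rank}. There is $C'_\omega$ such that, if $C'_\omega N\le m\le N^2/C'_\omega$ and $s=\lfloor m/(C'_\omega N)\rfloor$, then with probability at least $1-Ce^{-cm}$, for all $0<p\le q\le1$ and all $X\in M_N$,
\[
\n{X-\Delta_1(\A X)}_{S_q}\le C_{p,q,\omega}\,\frac{\rho_s(X)_{S_p}}{s^{1/p-1/q}}.
\]
\end{enumerate}
\end{theorem}

Before the proof we record what the restricted isometry property gives. Let $m\ge CN$. By \cite[Thm.~2.3]{CP}, there is an integer $t$ with $cm/N\le t\le m/N$ such that, with probability at least $1-Ce^{-cm}$,
\begin{equation}\label{rip}
\tfrac23\n Z_{S_2}^2\le|\A_0Z|^2\le\tfrac43\n Z_{S_2}^2\qquad\text{for all $Z$ of rank at most }t.
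\end{equation}
As in the proof of \cite[Thm.~5.3]{CK}, this implies $\n W_{S_2}\le C\sqrt{N/m}\,\n W_{S_1}$ on $\ker\A_0$. Applying this to $DW$, we obtain the width property
\begin{equation}\label{mwp}
\n W_{S_2}\le C\sqrt{\omega N/m}\,\n W_{S_1},\qquad W\in\ker\A.
\end{equation}
We work on the event \eqref{rip} for the rest of the section.

\subsection{Lower bounds}

\begin{proposition}\label{prop-lower}
Under the hypotheses of Theorem~\ref{thm-error}(a), and with the probability stated there, there is a matrix $X\ne0$ of rank at most $17m/N$ such that, for all $0<p\le q\le1$,
\[
\n{X-\Delta_1(\A X)}_{S_q}\ge c_{p,q}\,m^{(1/q-1)/2}(N/m)^{1/p-1}\n X_{S_p}.
\]
\end{proposition}

\begin{proof}
Let $r=r(\A)\ge c\sqrt m$ and $k=\lceil16m/N\rceil$. Since $m\le N^2/C$, we have $t\le k\le r/2$. By Proposition~\ref{prop-dual}, some partial isometry $Z$ of rank $r$ satisfies $\Delta_1(\A Z)=Z$. Splitting $Z$ into $\lceil r/t\rceil$ partial isometries of rank at most $t$ and using \eqref{rip}, we get
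\[
|\A Z|\le Cr/\sqrt t\le Cr\sqrt{N/m}.
\]
On the matrices supported in the first $k$ columns, $\sqrt m\,\A_0$ is an $m\times Nk$ standard Gaussian matrix. By (G1), with probability at least $1-2e^{-m/2}$ all of its $m$ singular values exceed $\sqrt m$. Multiplication by $D^{-1}$ is a contraction of this space of matrices. So it contains a matrix $X$ with $\A X=\A Z$ and $\n X_{S_2}\le|\A Z|$. Then $\Delta_1(\A X)=Z$, and
\[
\n X_{S_p}\le k^{1/p-1/2}\n X_{S_2}\le C_p\,r\,(m/N)^{1/p-1},\qquad
\n{X-Z}_{S_q}\ge\rho_k(Z)_{S_q}\ge(r/2)^{1/q}.
\]
Dividing and using $r\ge c\sqrt m$ finishes the proof.
\end{proof}

\subsection{Upper bounds}

The first estimate below is the matrix Kashin--Temlyakov argument of \cite{OMFH} and \cite[Thm.~3.2]{CK}. The second one shows how the rank enters.

\begin{proposition}\label{prop-upper}
Assume \eqref{mwp}, and let $s$ be an integer with $1\le s\le cm/(\omega N)$. For $X\in M_N$ and $0<q\le1$, the error $W=X-\Delta_1(\A X)$ satisfies
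\begin{align}
\n W_{S_1}&\le4\rho_{2s}(X)_{S_1},\label{upper1}\\
\n W_{S_q}^q&\le\big(r(\A)+2s\big)^{1-q}\big(4\rho_{2s}(X)_{S_1}\big)^q+\rho_{2s}(X)_{S_q}^q.\label{upperq}
\end{align}
\end{proposition}

\begin{proof}
Minimality and Mirsky's inequality give
\[
\n X_{S_1}\ge\n{X-W}_{S_1}\ge\sum_j|\sigma_j(X)-\sigma_j(W)|.
\]
Separating the indices $j\le2s$ from the others, we get
\[
\n W_{S_1}\le2\sum_{j\le2s}\sigma_j(W)+2\rho_{2s}(X)_{S_1}.
\]
By \eqref{mwp}, the first term on the right is at most $2\sqrt{2s}\,\n W_{S_2}\le\frac12\n W_{S_1}$. This proves \eqref{upper1}.

Let $n=r(\A)+2s$. Since $\Delta_1(\A X)$ has rank at most $r(\A)$, we have $\rho_n(W)_{S_q}\le\rho_{2s}(X)_{S_q}$. H\"older's inequality gives $\sum_{j\le n}\sigma_j(W)^q\le n^{1-q}\n W_{S_1}^q$, and \eqref{upperq} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-error}}

\begin{proof}
Take an integer $s\asymp_\omega m/N$ that is admissible in Proposition~\ref{prop-upper}. In part (b) this is the stated $s$, and we choose $C'_\omega$ large enough that also $h\le N/C_\omega$. By \eqref{upperq} and \eqref{stechkin},
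\[
\n{X-\Delta_1(\A X)}_{S_q}\le C_q\Big(1+\frac{r(\A)}s\Big)^{1/q-1}\frac{\rho_s(X)_{S_p}}{s^{1/p-1/q}}.
\]
By Theorem~\ref{thm-rank}, the ratio $r(\A)/s$ is at most $CN/\sqrt m$ in case (a), and it is bounded in terms of $\omega$ in case (b). This gives both upper bounds. The lower bound in (a) is Proposition~\ref{prop-lower}.
\end{proof}

\subsection{Relation to Gelfand widths}

We can now replace the nonconvex program in \cite[Thm.~5.3]{CK} by nuclear norm minimization, in the whole range of exponents.

\begin{corollary}
For all $1\le m<N^2$ there is a linear map $\A:M_N\to\R^m$ with $r(\A)\le Cm/N$ such that, for all $0<p<1$ and $p<q\le2$,
\[
\sup_{X\in B^N_{S_{p,\infty}}}\n{X-\Delta_1(\A X)}_{S_q}\le C_{p,q}\min\Big\{1,\frac Nm\Big\}^{1/p-1/q}.
\]
\end{corollary}

\begin{proof}
If $m/N$ is below a large constant, the zero map will do. Otherwise, after replacing a fixed proportion of the measurements by zero if necessary, we may use the map of Theorem~\ref{thm-error}(b) with $\omega=5/2$. For $q\le1$ the estimate follows from \eqref{upperq} and \eqref{stechkin}. For $1\le q\le2$, H\"older's inequality and \eqref{mwp} give $\n W_{S_q}\le C(N/m)^{1-1/q}\n W_{S_1}$, and we apply \eqref{upper1} and \eqref{stechkin}.
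\end{proof}

On the other hand, such a conclusion does not follow from a small restricted isometry constant. Fix $\delta\in(0,1)$. With $m\asymp_\delta Ns$ measurements, the unweighted Gaussian map has restricted isometry constant of rank $2s$ at most $\delta$, with high probability. Yet for $0<p<1$, large $N$ and $s\le c_\delta N$, Theorem~\ref{thm-error}(a) provides an $X\ne0$ with
\[
\n{X-\Delta_1(\A_0X)}_{S_p}\ge c_{p,\delta}(N/s)^{(1/p-1)/2}\n X_{S_p}.
\]
So the $S_p$-estimate of \cite[Thm.~4.1]{CK} fails for $\Delta_1$ by a power of $N/s$, however small $\delta$ is. The loss comes from the many small singular values of the minimizer. Indeed, \eqref{upper1} and H\"older's inequality show that it disappears if the minimizer is afterwards truncated to rank $2s$.

Finally, the threshold $\omega=2$ has been established only for the family \eqref{map}. We do not know whether there are maps with $m\asymp Ns$, arbitrarily small restricted isometry constants of rank $2s$, and $r(\A)=O(s)$.

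\end{document}
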